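# Local convergence of the augmented Lagrangian method for nonlinear circular conic programs: a short proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Lu, Ma, Xue and Chen on the augmented Lagrangian method for nonlinear circular conic programs with twice continuously differentiable data. Under constraint nondegeneracy and the strong second-order sufficient condition, for every sufficiently large penalty parameter $\tau$, the method converges locally at a linear rate with ratio $O(1/\tau)$. We recover every assertion of that theorem, including unique solvability of the local subproblems, semismoothness of their solutions and the two derivative estimates. A single linear estimate, independent of $\tau$, yields both the local convexity of the subproblems and the rate. No formula for the projection onto the cone or for its generalized Jacobian is needed.

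**KEYWORDS** Circular cone; method of multipliers; rate of convergence; semismoothness

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 49J52; 65K10; 90C30

## 1. Introduction

We study the nonlinear circular conic program

$$
(\mathrm{P})\qquad \min\ f(x)\quad \text{s.t.}\quad h(x)=0,\quad G^j(x)\in\mathcal L_{\theta_j},\ j=1,\dots,J.
$$

The mappings $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $G^j:\mathbb R^n\to\mathbb R^{s_j}$ are of class $C^2$, and

$$
\mathcal L_\theta:=\{(u_1,u_2)\in\mathbb R\times\mathbb R^{s-1}:\|u_2\|\le u_1\tan\theta\},\qquad \theta\in(0,\pi/2).
$$

The angle $\pi/4$ gives the second-order cone. Every circular cone is a linear image of that cone [1], but the linear map does not in general preserve Euclidean projections, so it changes the augmented Lagrangian.

The augmented Lagrangian method (ALM) is due to Hestenes [2] and Powell [3]; see [4] for its classical theory. Sun, Sun and Zhang [5] proved a ratio $O(1/\tau)$ for nonlinear semidefinite programs without strict complementarity, and Liu and Zhang [6] treated second-order cones. The corresponding result for (P) is Theorem 4.4 of Lu, Ma, Xue and Chen [7]. Their proof computes the Bouligand subdifferential of the projection in six cases and describes the affine hull of the critical cone. It then applies Debreu's theorem, and estimates the inverse of a generalized Hessian through a singular value decomposition and the Sherman–Morrison–Woodbury formula. For the final estimates it refers to [5,6].

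A second line of work derives rates from error bounds for the Karush–Kuhn–Tucker (KKT) system. It includes Fernández and Solodov [8] for nonlinear programs, Kanzow and Steck [9] for $C^2$-cone reducible constraints, and Hang, Mordukhovich and Sarabi [10] for second-order cones. In [10], solvability of the subproblems comes from a separate analysis of second subderivatives. Local strong convexity of the augmented Lagrangian has also been studied through strong variational sufficiency [11–13]. These theories do not require constraint nondegeneracy, and we do not reprove them. Our purpose is to prove the whole of [7, Theorem 4.4], under its own assumptions, without any of this machinery. There are two simplifications:

(a) We differentiate the complementarity relation instead of a formula for the projection. This places all the relevant derivatives, for all $\tau$, in one fixed closed cone (Lemma 3.1).

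(b) We prove one estimate on that cone, allowing the Hessian of the Lagrangian to be shifted by $tI$ with $t\ge0$ bounded (Lemma 3.2). The case $t=0$ gives the rate, and the shift excludes nonpositive eigenvalues of the generalized Hessian. No separate argument for convexity or quadratic growth is then required.

Several ingredients are borrowed. Viewing a multiplier step as a perturbation of the KKT system of size $1/\tau$ is classical [4] and underlies [8–10]. Lemma 3.2 ends with the usual argument for nonsingularity of a generalized KKT Jacobian, as in Sun [14]. Normalized sequences, and the description of boundary multipliers by one scalar, are used in the proof of [10, Theorem 3.1]. The implicit function theorem plays the same role here as in [5–7].

Section 2 collects standard facts. Section 3 proves the linear estimate, Section 4 deduces the convergence theorem, and Section 5 concludes.

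### 1.1. Notations

We write $\mathcal J$ for a Jacobian, $\mathbb B_r(a)$ for a closed ball and $\mathcal T$ for a tangent cone. Put

$$
g:=(-h,G^1,\dots,G^J):\mathbb R^n\to\mathbb R^m,\qquad K:=\{0_l\}\times\mathcal L_{\theta_1}\times\dots\times\mathcal L_{\theta_J}.
$$

Let $\Pi$ be the Euclidean projection onto the dual cone $K^*=\mathbb R^l\times\prod_j\mathcal L_{\theta_j}^*$. For a multiplier $y=(\mu,\Gamma^1,\dots,\Gamma^J)\in\mathbb R^m$ and $\tau>0$, the Lagrangian and the augmented Lagrangian are

$$
\mathfrak L(x,y):=f(x)-\langle y,g(x)\rangle,\qquad
\mathfrak L_\tau(x,y):=f(x)+\frac{\|\Pi(y-\tau g(x))\|^2-\|y\|^2}{2\tau}.
$$

The equality constraints contribute the usual term $\mu^Th(x)+\frac\tau2\|h(x)\|^2$ to $\mathfrak L_\tau$.

A pair $(u,\lambda)$ is *complementary* if $u\in K$, $\lambda\in K^*$ and $\langle u,\lambda\rangle=0$. This holds exactly when it holds in each factor of $K$. A *KKT point* is a pair $(x_*,y_*)$ such that $\nabla_x\mathfrak L(x_*,y_*)=0$ and $(g(x_*),y_*)$ is complementary.

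## 2. Preliminaries

### 2.1. Geometric properties

For a circular cone $\mathcal L=\mathcal L_\theta\subset\mathbb R^s$, let $\mathcal H:=\operatorname{diag}(\tan^2\theta,-I_{s-1})$. Then

$$
\mathcal L=\{u:u_1\ge0,\ \langle u,\mathcal Hu\rangle\ge0\},\qquad \mathcal L^*=\mathcal L_{\pi/2-\theta}=\mathcal H\mathcal L
$$

(see [1]), and the matrix associated with $\mathcal L^*$ is $\mathcal H^{-1}$. Near a nonzero $u\in\mathcal L$, the cone is described by the quadratic inequality alone, and $\mathcal Hu\ne0$. Hence, for such $u$,

$$
\mathcal T_{\mathcal L}(u)=
\begin{cases}
\mathbb R^s&\text{if }\langle u,\mathcal Hu\rangle>0,\\
\{w:\langle\mathcal Hu,w\rangle\ge0\}&\text{if }\langle u,\mathcal Hu\rangle=0.
\end{cases}
\tag{1}
$$

If $\lambda\in\mathcal L^*$ is orthogonal to $u$, then $\langle\lambda,\cdot\rangle$ is nonnegative on $\mathcal L-u$, and thus on $\mathcal T_{\mathcal L}(u)$. By (1), every complementary pair with $u\neq0$ therefore satisfies

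$$
\lambda=\sigma\mathcal Hu,\qquad \sigma=\frac{\lambda_1\cot^2\theta}{u_1}\ge0,\qquad \sigma\langle u,\mathcal Hu\rangle=0.
\tag{2}
$$

By Moreau's decomposition [15], for $\tau>0$ and $z\in\mathbb R^m$ there is exactly one complementary pair with $z=\lambda-\tau u$, namely

$$
\lambda(z)=\Pi(z),\qquad u(z)=\tau^{-1}(\Pi(z)-z).
\tag{3}
$$

### 2.2. Semismoothness of the projection operator

For a locally Lipschitz mapping $\Psi$, the set $\partial_B\Psi(z)$ consists of the limits of $\mathcal J\Psi(z_k)$ along points of differentiability $z_k\to z$. Its convex hull is denoted by $\partial\Psi(z)$. The mapping $\partial_B\Psi$ has nonempty values and a closed graph. We call $\Psi$ *semismooth* at $z$ if it is directionally differentiable there and

$$
\Psi(z+v)-\Psi(z)-Wv=o(\|v\|)\quad\text{as }v\to0,\ W\in\partial\Psi(z+v).
$$

We use the following general results.

**(S1)** Locally Lipschitz semialgebraic mappings are semismooth [16]. So are $C^1$ mappings, and tuples and compositions of semismooth mappings. The directional derivatives of semismooth mappings obey the chain rule, and $\Psi(z+v)=\Psi(z)+\Psi'(z;v)+o(\|v\|)$ [17, Sections 3.1 and 7.4].

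**(S2)** Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be semismooth, with $F(x_*,y_*)=0$. Suppose that the $n\times n$ block corresponding to $x$ is nonsingular in every element of $\partial F(x_*,y_*)$. Then there is a semismooth mapping $x(\cdot)$ on an open neighbourhood of $y_*$ with $x(y_*)=x_*$ and $F(x(y),y)=0$. This is Clarke's implicit function theorem [18, Section 7.1], together with the semismoothness of the inverse of a semismooth Lipschitz homeomorphism [19].

**Lemma 2.1 (Basic properties of $\Pi$):** *The projection $\Pi$ is semismooth. Every $W\in\partial_B\Pi(z)$ is symmetric with $0\preceq W\preceq I$. For all $z$ and $v$, there is $W\in\partial_B\Pi(z)$ with $\Pi'(z;v)=Wv$.*

**Proof:** The mapping $\Pi$ is nonexpansive, and its graph is semialgebraic by the characterization (3), so (S1) applies. It is the gradient of the convex function $\frac12\|\Pi(z)\|^2=\frac12\operatorname{dist}^2(z,-K)$, which gives the second assertion. For the third, take $W_k\in\partial_B\Pi(z+v/k)$. Semismoothness gives $W_kv\to\Pi'(z;v)$, and any cluster point of $(W_k)$ will do. ∎

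## 3. Properties of the augmented Lagrangian function

Fix a KKT point $(x_*,y_*)$ and put

$$
u_*:=g(x_*),\qquad A:=\mathcal Jg(x_*),\qquad Q:=\nabla^2_{xx}\mathfrak L(x_*,y_*),
$$

$$
T:=\mathcal T_K(u_*),\qquad N:=T\cap(-T),\qquad D:=T\cap y_*^\perp .
$$

Since $\langle y_*,\cdot\rangle\ge0$ on $T$, the subspace $N$ is contained in the convex cone $D$. Since $\nabla f(x_*)=A^Ty_*$, the critical cone is

$$
\mathcal C(x_*):=\{d:Ad\in T,\ \langle\nabla f(x_*),d\rangle=0\}=\{d:Ad\in D\}.
$$

Let $\Sigma:=\operatorname{diag}(0_{l\times l},\sigma_1\mathcal H_1,\dots,\sigma_J\mathcal H_J)$. Here $\mathcal H_j$ is the matrix of $\mathcal L_{\theta_j}$. The scalar $\sigma_j$ is the coefficient in (2) of the pair $(G^j(x_*),\Gamma^j_*)$ if $G^j(x_*)\ne0$, and is zero otherwise. Thus $A^T\Sigma A$ is the sum of the sigma terms in [7, (28)], and the assumptions of [7] read as follows.

**(A1)** *Constraint nondegeneracy:* $A\mathbb R^n+N=\mathbb R^m$.

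**(A2)** *Strong second-order sufficient condition:* $\langle d,(Q-A^T\Sigma A)d\rangle>0$ for every nonzero $d\in\operatorname{aff}\mathcal C(x_*)$.

The generalized Hessians to be studied are

$$
\mathcal A_\tau(W):=Q+\tau A^TWA,\qquad W\in\mathcal W_\tau:=\partial_B\Pi(y_*-\tau u_*).
$$

We control them through the set

$$
\mathcal G:=\{(w,p):\ w\in D-D,\quad p-\Sigma w\in N^\perp,\quad\langle p-\Sigma w,w\rangle\le0\}.
$$

As $D-D$ is a subspace, $\mathcal G$ is a closed cone. It does not depend on $\tau$.

**Lemma 3.1 (Differentiated complementarity):** *Let $\tau>0$, $W\in\mathcal W_\tau$ and $v\in\mathbb R^m$. Put $p:=Wv$ and $w:=\tau^{-1}(p-v)$. Then $(w,p)\in\mathcal G$.*

**Proof:** Choose points of differentiability $z_k\to z_*:=y_*-\tau u_*$ with $\mathcal J\Pi(z_k)\to W$. Consider the complementary pair $(u(z),\lambda(z))$ in (3), whose value at $z_*$ is $(u_*,y_*)$. A dot denotes the derivative at $z_k$ in the direction $v$, so that $\dot u\to w$ and $\dot\lambda\to p$ as $k\to\infty$.

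The sets $T,N,D$ are products and $\Sigma$ is block diagonal. It therefore suffices to check the three conditions in each factor of $K$, and we omit the block index. In the equality block, $w=0$ and $N=\{0\}$, so they hold. For a circular cone $\mathcal L$ there are two cases.

(a) Suppose $u_*\ne0$. Near $z_*$, formula (2) gives $\lambda(z)=\sigma(z)\mathcal Hu(z)$, and $\Sigma=\sigma(z_*)\mathcal H$. The functions $\sigma$ and $\varphi:=\frac12\langle u,\mathcal Hu\rangle$ are nonnegative, have product zero, and are differentiable at $z_k$ for large $k$. One of them vanishes at $z_k$. It has a minimum there, so its derivative vanishes too. Consequently

$$
\dot\sigma\varphi=\sigma\dot\varphi=\dot\sigma\dot\varphi=0\quad\text{at }z_k.
$$

We have $\dot\varphi\to\langle\mathcal Hu_*,w\rangle$, and the quotient rule in (2) shows that $\dot\sigma$ converges to some $\alpha\in\mathbb R$. Passing to the limit in $\dot\lambda=\sigma\mathcal H\dot u+\dot\sigma\mathcal Hu$ and in the three products gives

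$$
p-\Sigma w=\alpha\mathcal Hu_*,\qquad \alpha\langle u_*,\mathcal Hu_*\rangle=0,\qquad \langle y_*,w\rangle=0,\qquad\langle p-\Sigma w,w\rangle=0.
\tag{4}
$$

By (1), the first two identities imply $p-\Sigma w\in N^\perp$. Also by (1), $T$ contains $w$ or $-w$, so the third identity gives $w\in D\cup(-D)$. The fourth gives the remaining condition.

(b) Suppose $u_*=0$. Then $\Sigma=0$, $T=\mathcal L$ and $N=\{0\}$. Complementarity gives

$$
\langle\lambda(z)-\lambda(z'),u(z)-u(z')\rangle=-\langle\lambda(z),u(z')\rangle-\langle\lambda(z'),u(z)\rangle\le0.
$$

Hence $\langle\dot\lambda,\dot u\rangle\le0$ and $\langle p,w\rangle\le0$. It remains to show that $w\in D-D$.

If $y_*=0$, then $D-D=\mathcal L-\mathcal L$ is the whole space. If $y_*\ne0$, apply the computation in (a) with $(u,\mathcal L,\mathcal H)$ and $(\lambda,\mathcal L^*,\mathcal H^{-1})$ interchanged. The new coefficient $\sigma(z_*)$ is zero because $u_*=0$, so the first two identities in (4) become

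$$
w=\alpha\mathcal H^{-1}y_*,\qquad\alpha\langle y_*,\mathcal H^{-1}y_*\rangle=0.
$$

Since $\mathcal H^{-1}y_*\in\mathcal L$, either $w$ or $-w$ lies in $\mathcal L\cap y_*^\perp=D$. ∎

The assumptions (A1) and (A2) enter the proof only through the next lemma.

**Lemma 3.2 (An estimate independent of $\tau$):** *Under* (A1) *and* (A2), *there is $c>0$ such that*

$$
\|d\|+\|p\|\le c\,\|w-Ad\|
$$

*whenever $(w,p)\in\mathcal G$, $0\le t\le\|Q\|$ and $(Q+tI)d=A^Tp$.*

**Proof:** Otherwise, after scaling, there are admissible $(d_k,w_k,p_k,t_k)$ with $\|d_k\|+\|p_k\|=1$ and $w_k-Ad_k\to0$. A cluster point $(d,p,t)$ of $(d_k,p_k,t_k)$ satisfies

$$
\|d\|+\|p\|=1,\qquad(Ad,p)\in\mathcal G,\qquad(Q+tI)d=A^Tp,\qquad t\ge0.
$$

Write $Ad=a-b$ with $a,b\in D$, and use (A1) to write $b=Ae+\nu$ with $\nu\in N$. Both $Ae=b-\nu$ and $A(d+e)=a-\nu$ belong to $D$. Hence $d\in\mathcal C(x_*)-\mathcal C(x_*)=\operatorname{aff}\mathcal C(x_*)$. Moreover,

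$$
\langle d,(Q-A^T\Sigma A)d\rangle=\langle p-\Sigma Ad,Ad\rangle-t\|d\|^2\le0,
$$

so (A2) gives $d=0$. Then $A^Tp=0$ and $p\in N^\perp$, so (A1) gives $p=0$. This contradicts $\|d\|+\|p\|=1$. ∎

**Theorem 3.3 (Positive definiteness and the linearized step):** *Assume* (A1) *and* (A2), *and put $\tau_1:=2c$ and $\rho:=2c$. Let $\tau\ge\tau_1$ and $W\in\mathcal W_\tau$. Then $\mathcal A_\tau(W)$ is positive definite. Moreover, for any $\Delta\in\mathbb R^m$, every solution $(d,p)$ of*

$$
Qd=A^Tp,\qquad p=W(\Delta-\tau Ad)
\tag{5}
$$

*satisfies*

$$
\|d\|+\|p\|\le\rho\,\tau^{-1}\|\Delta\|.
\tag{6}
$$

**Proof:** We prove (6) more generally, with $Q$ in (5) replaced by $Q+tI$, where $0\le t\le\|Q\|$. Lemma 3.1 with $v=\Delta-\tau Ad$ gives $(w,p)\in\mathcal G$ for $w=Ad+\tau^{-1}(p-\Delta)$. By Lemma 3.2,

$$
\|d\|+\|p\|\le c\tau^{-1}\|p-\Delta\|\le\tfrac12\|p\|+c\tau^{-1}\|\Delta\|,
$$

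and (6) follows.

Suppose now that the symmetric matrix $\mathcal A_\tau(W)$ has an eigenvalue $-t\le0$, with eigenvector $d\neq0$. Since $\mathcal A_\tau(W)\succeq Q$, we have $t\le\|Q\|$. The pair $(d,-\tau WAd)$ solves the shifted system with $\Delta=0$. Thus (6) forces $d=0$, a contradiction. ∎

## 4. Local convergence analysis

For $\tau\ge\tau_1$, Theorem 3.3 allows us to define

$$
\mathcal V_\tau:=\big\{-WA\,\mathcal A_\tau(W)^{-1}A^TW+\tau^{-1}(W-I):\ W\in\mathcal W_\tau\big\}.
$$

The elements of $\mathcal W_\tau$ are the matrices $\operatorname{diag}(I_l,W^1,\dots,W^J)$ with $W^j\in\partial_B\Pi_{\mathcal L^*_{\theta_j}}(\Gamma_*^j-\tau G^j(x_*))$. Hence $\mathcal V_\tau$ is the set $\mathcal V_\tau(\mu_*,\Gamma_*)$ of [7, (50)], which serves there as a generalized Hessian of the local dual function.

**Theorem 4.1 (Local convergence of ALM):** *Let $(x_*,y_*)$ be a KKT point of* (P) *satisfying* (A1) *and* (A2). *There are constants $\tau_1,\rho>0$ such that, for each $\tau\ge\tau_1$, there exist $\epsilon,\delta>0$, depending on $\tau$, with the following properties.*

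(a) *For every $y\in\mathbb B_\delta(y_*)$, the problem*

$$
\min\ \mathfrak L_\tau(x,y)\quad\text{s.t.}\quad x\in\mathbb B_\epsilon(x_*)
$$

*has a unique solution $x_\tau(y)$. The mapping $x_\tau$ is locally Lipschitz and semismooth at every point of $\mathbb B_\delta(y_*)$.*

(b) *For all $\Delta\in\mathbb R^m$ and $V\in\mathcal V_\tau$,*

$$
\|x_\tau'(y_*;\Delta)\|\le\rho\tau^{-1}\|\Delta\|,\qquad
|\langle V\Delta+\tau^{-1}\Delta,\Delta\rangle|\le\rho\tau^{-2}\|\Delta\|^2.
$$

(c) *For every $y\in\mathbb B_\delta(y_*)$, the updated multiplier $y_\tau(y):=\Pi(y-\tau g(x_\tau(y)))$ satisfies*

$$
\|x_\tau(y)-x_*\|+\|y_\tau(y)-y_*\|\le2\rho\tau^{-1}\|y-y_*\|.
$$

**Proof:** Take $\tau_1$ and $\rho$ from Theorem 3.3, and fix $\tau\ge\tau_1$.

(a) Write $z=y-\tau g(x)$. The mapping

$$
F(x,y):=\nabla_x\mathfrak L_\tau(x,y)=\nabla f(x)-\mathcal Jg(x)^T\Pi(z)
$$

is semismooth by (S1) and Lemma 2.1, and $F(x_*,y_*)=0$. By the chain rule and Lemma 2.1, for each $(x,y)$ and $d$ there is $W\in\partial_B\Pi(z)$ with

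$$
F'((x,y);(d,0))=\big[\nabla^2_{xx}\mathfrak L(x,\Pi(z))+\tau\mathcal Jg(x)^TW\mathcal Jg(x)\big]d.
$$

As $(x,y)\to(x_*,y_*)$, the matrices in brackets stay bounded. All their cluster points have the form $\mathcal A_\tau(W)$ with $W\in\mathcal W_\tau$, and so are positive definite. Hence there are $\eta,\epsilon>0$ such that

$$
\langle F'((x,y);(d,0)),d\rangle\ge\eta\|d\|^2\qquad\text{for all }x\in\mathbb B_\epsilon(x_*),\ y\in\mathbb B_\epsilon(y_*),\ d\in\mathbb R^n.
\tag{7}
$$

Integrating (7) along segments shows that $\mathfrak L_\tau(\cdot,y)$ is strongly convex on $\mathbb B_\epsilon(x_*)$ for each $y\in\mathbb B_\epsilon(y_*)$.

Where $F$ is differentiable, (7) reads $\langle\mathcal J_xF(x,y)d,d\rangle\ge\eta\|d\|^2$. This inequality passes to limits and convex combinations, so (S2) applies. It gives a semismooth mapping $x_\tau$ near $y_*$ with $x_\tau(y_*)=x_*$ and $F(x_\tau(y),y)=0$. Choose $\delta\le\epsilon$ so small that $x_\tau$ is defined on $\mathbb B_\delta(y_*)$ and maps it into the interior of $\mathbb B_\epsilon(x_*)$. By strong convexity, the stationary point $x_\tau(y)$ is the unique minimizer.

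(b) The mapping $y_\tau$ is semismooth by (S1), and $y_\tau(y_*)=y_*$. Differentiate the identities

$$
\nabla_x\mathfrak L(x_\tau(y),y_\tau(y))=0,\qquad y_\tau(y)=\Pi(y-\tau g(x_\tau(y)))
$$

at $y_*$ in the direction $\Delta$. By Lemma 2.1, the pair $(x'_\tau(y_*;\Delta),y'_\tau(y_*;\Delta))$ solves (5) for some $W\in\mathcal W_\tau$. Therefore

$$
\|x'_\tau(y_*;\Delta)\|+\|y'_\tau(y_*;\Delta)\|\le\rho\tau^{-1}\|\Delta\|,
\tag{8}
$$

which contains the first inequality.

Next, let $V\in\mathcal V_\tau$ correspond to $W\in\mathcal W_\tau$. The vectors $d:=\mathcal A_\tau(W)^{-1}A^TW\Delta$ and $p:=W(\Delta-\tau Ad)$ solve (5), and $V\Delta+\tau^{-1}\Delta=\tau^{-1}p$. The second inequality now follows from (6).

(c) By (8) and the first-order expansion in (S1),

$$
\|x_\tau(y)-x_*\|+\|y_\tau(y)-y_*\|\le\rho\tau^{-1}\|y-y_*\|+o(\|y-y_*\|).
$$

Decreasing $\delta$ completes the proof. ∎

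**Remark 4.1:** Theorem 4.1 gives [7, Theorem 4.4] with $\kappa=\rho$. Part (b) is (54)–(55) there, and part (c) implies both final estimates with $\rho_1=2\rho$ and $\rho_2=4\kappa$.

Nothing is lost through our choice of threshold. In [7] it is an unspecified number $\tau_1'>0$ such that $\mathcal A_\tau(W)\succeq\eta_1I$ for some $\eta_1>0$, all $\tau\ge\tau_1'$ and all $W\in\mathcal W_\tau$. For any such number and $\tau_1'\le\tau\le2c$, the solutions of (5) satisfy $\|d\|\le\eta_1^{-1}\|A\|\|\Delta\|$ and $\|p\|\le\|\Delta\|+2c\|A\|\|d\|$. After enlarging $\rho$, Theorem 3.3 therefore holds for all $\tau\ge\tau_1'$, and so does Theorem 4.1.

**Remark 4.2:** Fix $\tau\ge\tau_1$ with $\tau>2\rho$, and let $y^0\in\mathbb B_\delta(y_*)$. By part (c), the ALM iterates $x^{k+1}=x_\tau(y^k)$ and $y^{k+1}=y_\tau(y^k)$ are well defined, and

$$
\|x^k-x_*\|+\|y^k-y_*\|\le(2\rho/\tau)^k\|y^0-y_*\|,\qquad k\ge1.
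$$

The limit $x_*$ is a strict local minimizer of (P). Indeed, for feasible $x\in\mathbb B_\epsilon(x_*)\setminus\{x_*\}$ we have $\|\Pi(y_*-\tau g(x))\|=\operatorname{dist}(y_*-\tau g(x),-K)\le\|y_*\|$. Hence $f(x)\ge\mathfrak L_\tau(x,y_*)>\mathfrak L_\tau(x_*,y_*)=f(x_*)$.

## 5. Concluding remarks

Under constraint nondegeneracy and the strong second-order sufficient condition, the local convergence theorem for (P) follows from one estimate in which the penalty parameter does not appear. Strict complementarity is not required. As in [7], the constants in the rate are independent of $\tau$, while the neighbourhoods may depend on it.

The shape of the circular cone was used only to define $\Sigma$, to prove Lemma 3.1 and to see that $\Pi$ is semismooth. The same proof therefore applies to any closed convex cone whose dual has a semismooth projection, provided Lemma 3.1 holds with the matrix $\Sigma$ appearing in (A2). We have not verified that lemma for other non-self-dual cones, such as power or exponential cones.
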